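\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\rk}{\mathop{\rm rank}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{Lower Bounds for Augmented Kaczmarz Methods: Size versus Conditioning of Affine Reformulations of Least-Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two augmented Kaczmarz methods for inconsistent linear systems were introduced in [{\sc S. Li and G. Wu}, arXiv:2310.14175, 2023]. Like the greedy method of Bai and Wu, they work on a consistent system of order $m+n$. However, the number of steps guaranteed for projections on that system grows like $\sigma^{-4}$ as the smallest singular value $\sigma$ of the $m\times n$ data matrix tends to zero, while the extended Kaczmarz method needs about $\sigma^{-2}$ steps. We ask whether another consistent system can do better. Let $m>n\geqslant2$. We admit any system, fixed in advance, whose matrix is affine in the real data and whose unique solution yields the least-squares solution whenever the data matrix has rank $n$. First, if there are fewer than $n(m-n+1)$ unknowns, then on some bounded family of data with $\sigma\to0$, Kaczmarz projections from a bounded starting vector need $\Omega(\sigma^{-4})$ steps to halve the error, however the rows are selected. Second, under a common normalization, the worst-case smallest singular value of any such small system is at most $1+\varepsilon$ times that of a single scaled augmented system of Bj\"orck, for all $\sigma$ below an explicit threshold. Third, $mn$ unknowns suffice for $O(\sigma^{-2})$ steps. A square system whose smallest singular value stays of order $\sigma$ must have order at least $n2^{(m-n-1)/2}$, and we construct one of order at most $n+6^m$. The iteration bounds concern pure projection methods and do not cover the auxiliary update of Li and Wu.
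\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{}{\sc Lower Bounds for Augmented Kaczmarz Methods}

\section{Introduction}
\setcounter{equation}{0}

We study the possibly inconsistent linear system
\begin{equation}\label{1.1}
A\bx=\bb,
\end{equation}
where $A\in\RR^{m\times n}$ has rank $n<m$ and $\bb\in\RR^m$. The aim is to compute $\bx_\star=A^\dagger\bb$. The Kaczmarz method \cite{Kac} projects its iterate onto one equation at a time. For a consistent system, the randomized version of Strohmer and Vershynin \cite{SV} halves the mean square error in $O(\|A\|_F^2/\sigma^2)$ steps, where $\sigma=\smin(A)$.

There are two standard ways to handle inconsistency. The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF} couples two different projection processes. It keeps the above step count, up to a logarithm. The greedy randomized augmented Kaczmarz (GRAK) method of Bai and Wu \cite{BW} and its relaxed version \cite{BWM} run a single projection process on a consistent augmented system. Li and Wu \cite{LW} modified GRAK in two respects. They choose the equation with the largest weighted residual, either among all equations or within a simple random sample, and they add an auxiliary update of $\bx$ to the steps that would leave $\bx$ unchanged. The convergence factor in \cite{BW}, and those stated in \cite{LW} for the steps without the auxiliary update, are governed by
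\begin{equation}\label{eta}
\eta=\min\left\{1,\Big(\sqrt{\sigma^2+\tfrac14}-\tfrac12\Big)^2\right\}.
\end{equation}
For small $\sigma$ we have $\eta\approx\sigma^4$, because the augmented system squares the condition number. It is natural to ask whether a better selection rule, or a better consistent system, removes this loss.

The closest earlier results optimize scalar parameters in a fixed block pattern. Bj\"orck \cite{Bj} showed that scaling the identity block by $\alpha=\sigma/\sqrt2$ makes the augmented matrix about as well conditioned as $A$; see also \cite{ADR}. Liu, Wright and Sridhar \cite[Section 7]{LWS} optimized two such parameters for the Kaczmarz method and arrived at the same value. These choices require an estimate of $\sigma$. Gower and Richt\'arik \cite{GR} applied projection methods to consistent equations for $A^\dagger$, but their equations are quadratic in $A$. Recent tightness results and lower bounds concern the cyclic method on a given system \cite{YD} or the matrix-vector oracle model \cite{Sh}. We know of no earlier lower bound that ranges over the consistent reformulations themselves.

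In this paper we consider every uniquely solvable reformulation whose matrix is a fixed affine function of $(A,\bb)$. We call it an \emph{augmentation}; see Definition \ref{def}. It may have any number of equations and need not have any block structure. Let $N$ be its number of unknowns, and let $n\geqslant2$. We obtain three results.

First, if $N<n(m-n+1)$, the exponent four cannot be improved. Near almost every matrix of rank $n-1$ there are problems on which every sequence of Kaczmarz projections with a bounded starting vector needs $c\sigma^{-4}$ steps to halve the error in the $N$ unknowns (Theorem \ref{thmA}). The constant $c>0$ depends on the augmentation and on the limiting data.

Second, in the same range of $N$, the scaled form of \eqref{eta} is optimal, including its constant. Normalize the matrix of the augmentation to be $1$-Lipschitz in $A$, and let $\|A\|_2\leqslant1$. Then there is one $\alpha$ such that the worst-case smallest singular value of the augmentation is at most $1+\varepsilon$ times that of Bj\"orck's system, simultaneously for all $\sigma\leqslant\varepsilon^2/(64nN^2)$ (Theorem \ref{thmB}).

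Third, larger augmentations do avoid the loss. One with $mn$ unknowns has smallest singular value at least $\sigma$ and contains no parameter (Theorem \ref{thmP}). A square augmentation with smallest singular value of order $\sigma$ needs $N\geqslant n2^{(m-n-1)/2}$ (Theorem \ref{thmS}), and one exists with $N\leqslant n+6^m$ (Theorem \ref{thmK}). Thus, for $m\geqslant2n$, the least number of unknowns that avoids squaring the condition number is $\Theta(mn)$ in general and $2^{\Theta(m)}$ for square systems.

The iteration bounds cover GRAK, its relaxed version, and both selection rules of \cite{LW}. They do not cover the auxiliary update of \cite{LW}, which is not a projection onto an equation of the augmented system; see Remark \ref{aux}. They also do not contradict \cite{Bj,LWS}, where the augmentation is chosen after $\sigma$ is known.

Section 2 recalls the known bounds and defines augmentations. Section 3 contains the lower bounds, and Section 4 the two constructions. Section 5 gives an example with explicit constants for the system used in \cite{BW,LW}. Section 6 concludes the paper.

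We write $A^{(i)}$ and $A_{(j)}$ for the $i$th row and the $j$th column of $A$, and $\Ran(A)$ and $\Nul(A)$ for its range and null space. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\be_i$ is the $i$th coordinate vector. A matrix with $N$ columns is regarded as having $N$ singular values, the smallest of which is $\smin$. Throughout,
\[
r=m-n+1 .
\]

\section{The augmented Kaczmarz methods and general augmentations}
\setcounter{equation}{0}

For $\alpha>0$, the scaled augmented system is
\begin{equation}\label{aug}
\tilde A_\alpha\begin{pmatrix}\bz\\ \bx\end{pmatrix}=\begin{pmatrix}\bb\\ \bo\end{pmatrix},
\qquad
\tilde A_\alpha=\begin{pmatrix}\alpha I&A\\ A^T&0\end{pmatrix}.
\end{equation}
If $\sigma_1,\ldots,\sigma_n$ are the singular values of $A$, the eigenvalues of $\tilde A_\alpha$ are $\alpha$ and $\alpha/2\pm\sqrt{\sigma_i^2+\alpha^2/4}$ \cite{Bj}. Hence
\begin{equation}\label{phi}
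\smin(\tilde A_\alpha)=\min\{\alpha,\varphi(\alpha,\smin(A))\},\qquad
\varphi(\alpha,\sigma)=\sqrt{\sigma^2+\alpha^2/4}-\alpha/2 .
\end{equation}
The methods of \cite{BW,BWM,LW} take $\alpha=1$, and $\eta=\smin(\tilde A_1)^2$. The following bounds will be used only for comparison.

\begin{theorem}[{\rm\cite{BW,ZF}}]\label{known}
Let $\sigma=\smin(A)$ and $\bz_\star=\bb-A\bx_\star$. The GRAK iterates satisfy
\[
\mathbb{E}\big(\|\bx_k-\bx_\star\|^2+\|\bz_k-\bz_\star\|^2\big)\leqslant
\Big(1-\frac{\eta}{2\|A\|_F^2+m}\Big)^k\big(\|\bx_0-\bx_\star\|^2+\|\bz_0-\bz_\star\|^2\big).
\]
The REK iterates, started from $\bx_0=\bo$ and $\bz_0=\bb$, satisfy
\[
\mathbb{E}\|\bx_k-\bx_\star\|^2\leqslant\Big(1-\frac{\sigma^2}{\|A\|_F^2}\Big)^{\lfloor k/2\rfloor}
\Big(1+\frac{2\|A\|^2}{\sigma^2}\Big)\|\bx_\star\|^2 .
\]
\end{theorem}

The advantage of \eqref{aug} over the normal equations is that its rows can be written down without multiplying entries of $A$. We keep this property and drop the block structure.

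\begin{definition}\label{def}
Fix $m>n\geqslant1$. An augmentation with $P$ equations and $N$ unknowns consists of an affine map $M$ and continuously differentiable maps $\bg$ and $C$, defined for all $(A,\bb)\in\RR^{m\times n}\times\RR^m$ and taking values in $\RR^{P\times N}$, $\RR^P$ and $\RR^{n\times N}$, with the following property. Whenever $\rk A=n$, the system
\begin{equation}\label{sys}
M(A,\bb)\,\by=\bg(A,\bb)
\end{equation}
has exactly one solution $\by_\star$, and $C(A,\bb)\by_\star=A^\dagger\bb$. The augmentation is square if $P=N$.
\end{definition}

Rows of $M$ that vanish for all data are always deleted. For each fixed $\alpha$, the system \eqref{aug} is a square augmentation. So is the system of \cite[Section 7]{LWS} for fixed parameters.

A \emph{Kaczmarz sequence} for \eqref{sys} is any sequence of the form
\[
\by_{k+1}=\by_k+\frac{\bg^{(i_k)}-M^{(i_k)}\by_k}{\|M^{(i_k)}\|^2}\big(M^{(i_k)}\big)^T,\qquad M^{(i_k)}\neq\bo .
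\]
The indices $i_k$ are arbitrary and may even be chosen with knowledge of $\by_\star$. Put
\[
\delta(\by)=\max_{i:\,M^{(i)}\neq\bo}\frac{|\bg^{(i)}-M^{(i)}\by|}{\|M^{(i)}\|}.
\]
The maximal residual rule picks an index that attains $\delta(\by_k)$. Since $\delta(\by)\|M\|_F\geqslant\|\bg-M\by\|$, it gives the familiar estimate
\begin{equation}\label{greedy}
\|\by_{k+1}-\by_\star\|^2=\|\by_k-\by_\star\|^2-\delta(\by_k)^2
\leqslant\Big(1-\frac{\smin(M)^2}{\|M\|_F^2}\Big)\|\by_k-\by_\star\|^2 .
\end{equation}

\section{The Lower Bounds}
\setcounter{equation}{0}

All the proofs in this section examine an augmentation near a matrix $A_0$ of rank $n-1$, with $\bb\notin\Ran(A_0)$ fixed. Let $\bv$ be a unit vector spanning $\Nul(A_0)$, and let $\mathcal U=\Ran(A_0)^\perp$. Then $\dim\mathcal U=r$. For $\bh\in\mathcal U$ we write
\[
M(\bh)=M(A_0+\bh\bv^T,\bb)=M_0+M_1(\bh),
\]
where $M_1$ is linear, and we abbreviate $\bg(\bh)$, $C(\bh)$ and $\by_\star(\bh)$ in the same way. For $\bh\neq\bo$, the singular values of $A_0+\bh\bv^T$ are $\|\bh\|$ and the nonzero singular values of $A_0$. Its pseudoinverse is $A_0^\dagger+\bv\bh^T/\|\bh\|^2$. Since $\bv^TA_0^\dagger=\bo$,
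\begin{equation}\label{pole}
\bv^TC(\bh)\,\by_\star(\bh)=\frac{\bh^T\bb}{\|\bh\|^2},\qquad \bo\neq\bh\in\mathcal U .
\end{equation}
In particular, $\by_\star(\bh)$ is unbounded near $\bh=\bo$, so $\Nul(M_0)\neq\{\bo\}$.

The idea is to compare two dimensions. There are $r$ independent directions $\bh$ that restore the rank of $A_0$. If $\dim\Nul(M_0)<r$, some direction restores the rank of $M_0$ only to second order. On the other hand, a line of matrices can lose rank at $n$ different points, and this forces $\dim\Nul(M_0)\leqslant N/n$ at one of them. Local analysis of an affine matrix function at a singular point is also the method behind the lower bound for determinantal representations in \cite{MR}.

\subsection{A lower bound for every selection rule}

We need two lemmas. The first rests on the one-step identity used by Needell \cite{Ne} for noisy systems.

\begin{lemma}\label{drift}
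Every Kaczmarz sequence and every $\by'\in\RR^N$ satisfy
\[
\|\by_k-\by'\|^2\leqslant\|\by_0-\by'\|^2+k\,\delta(\by')^2 .
\]
\end{lemma}
\begin{proof}
Let $\bu=(M^{(i_k)})^T/\|M^{(i_k)}\|$. Then
\[
\by_{k+1}-\by'=(I-\bu\bu^T)(\by_k-\by')+\frac{\bg^{(i_k)}-M^{(i_k)}\by'}{\|M^{(i_k)}\|}\,\bu .
\]
The two terms are orthogonal, so each step adds at most $\delta(\by')^2$ to $\|\by_k-\by'\|^2$.
\end{proof}

Let $n\geqslant2$. Every matrix of rank less than $n$ is a product $A_0=UV$ with $U\in\RR^{m\times(n-1)}$ and $V\in\RR^{(n-1)\times n}$. We say that a property holds for \emph{almost every singular pair} $(A_0,\bb)$ if it holds for Lebesgue almost every $(U,V,\bb)$.

\begin{lemma}\label{generic}
Let $m>n\geqslant2$. Let $M$ be an affine matrix function of $(A,\bb)$ with no identically zero row, and let $\rho$ be its largest rank. For almost every singular pair, $\rk A_0=n-1$, $\bb\notin\Ran(A_0)$, no row of $M_0=M(A_0,\bb)$ is zero, and
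\[
\rk M_0\geqslant\rho-\rho/n .
\]
\end{lemma}
\begin{proof}
The first two assertions are clear. Each of the others follows from the nonvanishing of suitable entries or minors of $M(UV,\bb)$. These are polynomials in $(U,V,\bb)$, so it suffices to show that they are not identically zero. The matrices $UV$ include $0$ and all matrices of rank one, and hence affinely span $\RR^{m\times n}$. Thus no row of $M(UV,\bb)$ vanishes identically.

For the rank, choose $(A,\bb)$ with $\rk M(A,\bb)=\rho$, and put
\[
A(t)=A\,{\rm diag}(1-t,\,1-t/2,\,\ldots,\,1-t/n).
\]
Some $\rho\times\rho$ minor of $M(A(t),\bb)$ is nonzero at $t=0$. It is a polynomial in $t$ of degree at most $\rho$. If $\rk M(A(j),\bb)=\rho-d_j$, this minor vanishes to order at least $d_j$ at $t=j$. Therefore $d_1+\cdots+d_n\leqslant\rho$, and $d_j\leqslant\rho/n$ for some $j$. The matrix $A(j)$ has a zero column, so it is of the form $UV$.
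\end{proof}

For an augmentation we have $\rho=N$, and the lemma gives $\dim\Nul(M_0)\leqslant N/n$.

\begin{theorem}\label{thmA}
Let $m>n\geqslant2$, and consider an augmentation with $N<n(m-n+1)$ unknowns. For almost every singular pair $(A_0,\bb)$ there are a rank-one matrix $E$ and a constant $c>0$ such that the following holds for all sufficiently small $\sigma>0$. The matrix $A=A_0+\sigma E$ has $\smin(A)=\sigma$, and every Kaczmarz sequence for \eqref{sys} with $\|\by_0\|\leqslant c/\sigma$ satisfies
\begin{equation}\label{slow}
\|\by_k-\by_\star\|\geqslant\tfrac12\|\by_0-\by_\star\|>0\qquad\text{for all }k\leqslant c\,\sigma^{-4}.
\end{equation}
\end{theorem}
\begin{proof}
Take $(A_0,\bb)$ as in Lemma \ref{generic}. We will find a unit vector $\bh\in\mathcal U$, a fixed vector $\by'$, an exponent $p\in\{1,2\}$ and constants $c_1,c_2>0$ such that, for $E=\bh\bv^T$ and all small $\sigma$,
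\begin{equation}\label{two}
\|\by_\star\|\geqslant c_1\sigma^{-p}\qquad\text{and}\qquad\delta(\by')\leqslant c_2\sigma^{2-p}.
\end{equation}
Note that the row norms of $M(\sigma\bh)$ stay bounded away from zero as $\sigma\to0$.

First, suppose that $M_0\by'=\bg(\bo)$ has a solution $\by'$. Choose any unit $\bh\in\mathcal U$ with $\bh^T\bb\neq0$. Then $\bg(\sigma\bh)-M(\sigma\bh)\by'=O(\sigma)$. Together with \eqref{pole}, this gives \eqref{two} with $p=1$.

Second, suppose that this system is inconsistent. Then there is $\blam$ with $\blam^TM_0=\bo$ and $\blam^T\bg(\bo)=1$. Consider the linear map that sends $\bh\in\mathcal U$ to the orthogonal projection of $M_1(\bh)^T\blam$ onto $\Nul(M_0)$. Since $\dim\Nul(M_0)\leqslant N/n<r$, it annihilates a unit vector $\bh$. Thus $\blam^TM_1(\bh)=\bmu^TM_0$ for some $\bmu$, and
\[
(\blam-\sigma\bmu)^T\bg(\sigma\bh)=(\blam-\sigma\bmu)^T\big(M_0+\sigma M_1(\bh)\big)\by_\star
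=-\sigma^2\bmu^TM_1(\bh)\by_\star .
\]
The left side tends to $1$. Hence \eqref{two} holds with $p=2$ and $\by'=\bo$.

In both cases choose $c>0$ with $c+c_2\sqrt c\leqslant c_1/6$. For small $\sigma$ and $0\leqslant k\leqslant c\sigma^{-4}$, Lemma \ref{drift} yields
\[
\|\by_k\|\leqslant2\|\by'\|+\|\by_0\|+\sqrt k\,\delta(\by')
\leqslant2\|\by'\|+\tfrac16c_1\sigma^{-p}\leqslant\tfrac13\|\by_\star\| .
\]
So $\|\by_k-\by_\star\|\geqslant\frac23\|\by_\star\|$ and $0<\|\by_0-\by_\star\|\leqslant\frac43\|\by_\star\|$, which proves \eqref{slow}.
\end{proof}

The condition on $\by_0$ admits the zero vector and any other starting vector that depends continuously on the data. Since almost every $A_0$ qualifies, an assumption such as $\|A\|_F^2\gg1$ does not exclude these problems. On the same problems REK reaches any fixed relative accuracy in $O(\sigma^{-2}\log(1/\sigma))$ steps, by Theorem \ref{known}.

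\begin{remark}\label{aux}
After projecting onto an equation $A_{(j)}^T\bz=0$, the algorithms of {\rm\cite{LW}} also project $\bx$ onto a random equation of $A\bx=\bb-\bz$, with $\bz$ held fixed. Theorem \ref{thmA} does not apply once this update is added. No bound of the same generality can hold then: a rule that always selects a column, with probability proportional to its squared norm, produces a version of REK {\rm\cite{Du}}. The theorem does show that the selection and sampling rules of {\rm\cite{LW}} cannot lower the exponent by themselves.
\end{remark}

\subsection{Optimality of the scaled augmented system}

Theorem \ref{thmA} is asymptotic. It leaves open whether a small augmentation could be much better than \eqref{aug} over a long finite range of $\sigma$. We now exclude this, as far as the smallest singular value is concerned.

Fix $\bb\neq\bo$. After multiplying \eqref{sys} by a constant, we may assume that
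\begin{equation}\label{lip}
\|M(A,\bb)-M(A',\bb)\|\leqslant\|A-A'\|\qquad\text{for all }A,A' .
\end{equation}
The matrix $\tilde A_\alpha$ satisfies \eqref{lip} with equality. For $0<\sigma\leqslant1$ define
\[
s_M(\sigma)=\min\big\{\smin(M(A,\bb)):\ \smin(A)\geqslant\sigma,\ \|A\|\leqslant1\big\}.
\]
This function is positive and nondecreasing. By \eqref{phi}, its value for $\tilde A_\alpha$ is
\[
s_\alpha(\sigma)=\min\{\alpha,\varphi(\alpha,\sigma)\}.
\]
The next lemma shows how $\varphi$ arises in an arbitrary augmentation.

\begin{lemma}\label{local}
Consider an augmentation satisfying \eqref{lip}. Let $\rk A_0=n-1$, $\bb\notin\Ran(A_0)$ and $\alpha>0$. If at most $r-1$ singular values of $M_0$ are smaller than $\alpha$, then there is a unit vector $\bh\in\mathcal U$ such that
\[
\smin(M(\sigma\bh))\leqslant\varphi(\alpha,\sigma)\qquad\text{for all }\sigma>0 .
\]
\end{lemma}
\begin{proof}
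By \eqref{pole}, there are nonzero $\bh_k\in\mathcal U$ with $\bh_k\to\bo$ and $\|\by_\star(\bh_k)\|\to\infty$. Let $\Pi_k$ be the orthogonal projector onto $\Ran(M(\bh_k))$, which has rank $N$. Passing to a subsequence, we may assume that $\by_\star(\bh_k)/\|\by_\star(\bh_k)\|$ converges to a unit vector $\by$, and that $\Pi_k$ converges to an orthogonal projector $\Pi$ of rank $N$. Then $M_0\by=\bo$ and $\Ran(M_0)\subseteq\Ran(\Pi)$.

Away from $\bo$, the function $\by_\star=M^\dagger\bg$ is differentiable. Differentiating $M\by_\star=\bg$ at $\bh_k$ in a direction $\bh\in\mathcal U$ gives
\[
M_1(\bh)\by_\star(\bh_k)-\bg'(\bh_k)\bh\in\Ran(\Pi_k).
\]
Dividing by $\|\by_\star(\bh_k)\|$ and taking the limit, we obtain $M_1(\bh)\by\in\Ran(\Pi)$ for every $\bh\in\mathcal U$.

Let $\mathcal Y$ be spanned by the right singular vectors of $M_0$ whose singular values are at least $\alpha$. The subspace $M_0\mathcal Y$ has codimension at most $r-1$ in $\Ran(\Pi)$. Since $\dim\mathcal U=r$, there are a unit vector $\bh\in\mathcal U$ and a vector $\bw\in\mathcal Y$ such that $G=M_1(\bh)$ satisfies $G\by=M_0\bw$. By \eqref{lip}, $\|G\|\leqslant1$. Hence $\|\bw\|\leqslant1/\alpha$. Moreover $\bw\perp\by$, because $\by\in\Nul(M_0)$.

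Write $\varphi=\varphi(\alpha,\sigma)$, so that $\varphi^2+\alpha\varphi=\sigma^2$. Put $\theta=\alpha\varphi/\sigma$. Then $\sigma-\theta=\varphi^2/\sigma$ and
\[
(M_0+\sigma G)(\by-\theta\bw)=G\Big(\frac{\varphi^2}{\sigma}\by-\sigma\theta\bw\Big).
\]
Consequently,
\begin{align*}
\|M(\sigma\bh)(\by-\theta\bw)\|^2-\varphi^2\|\by-\theta\bw\|^2
&\leqslant\frac{\varphi^4}{\sigma^2}+\sigma^2\theta^2\|\bw\|^2-\varphi^2\big(1+\theta^2\|\bw\|^2\big)\\
&=(\sigma^2-\varphi^2)\Big(\theta^2\|\bw\|^2-\frac{\varphi^2}{\sigma^2}\Big)\leqslant0 .
\end{align*}
As $\by-\theta\bw\neq\bo$, the assertion follows.
\end{proof}

To apply Lemma \ref{local} we must count small singular values, and not only zero ones. The degree count of Lemma \ref{generic} is not enough, since a nonnormal pencil can have small singular values far from its eigenvalues. The following estimate deals with this.

\begin{lemma}\label{rational}
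Let $N\geqslant1$, $R>0$, $0<\varepsilon\leqslant1$ and $\sigma_0=\varepsilon^2R/(32N^2)$. Let $p$ and $q$ be complex polynomials of degree at most $N$, and suppose that $q$ has no zero in the disk $|z|<R$. If $|p(t)/q(t)|\leqslant1$ for all real $t$ with $\sigma_0\leqslant|t|<R$, then $|p(0)/q(0)|\leqslant1+\varepsilon$.
\end{lemma}
\begin{proof}
Normalize $q(0)=1$ and put $\ell=\varepsilon R/(4N)$, so that $\sigma_0=\varepsilon\ell/(8N)$. Factoring $q$ shows that $|q|\leqslant(1+\ell/R)^N\leqslant e^{\varepsilon/4}$ on $[-\ell,\ell]$. Thus $|p(t)|\leqslant e^{\varepsilon/4}$ for $\sigma_0\leqslant|t|\leqslant\ell$. Let $\mu$ be the maximum of $|p|$ on $[-\ell,\ell]$. Bernstein's inequality \cite{BE} gives
\[
|p'(t)|\leqslant\frac{N\mu}{\sqrt{\ell^2-t^2}}\leqslant\frac{2N\mu}{\ell},\qquad|t|\leqslant\sigma_0 .
\]
Each point of $[-\sigma_0,\sigma_0]$ is within $\sigma_0$ of an endpoint. Hence $\mu\leqslant e^{\varepsilon/4}+\varepsilon\mu/4$, and so $\mu\leqslant(1-\varepsilon/4)^{-2}\leqslant1+\varepsilon$.
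\end{proof}

We also use two classical facts. The first is the matrix Fej\'er--Riesz theorem on the real line \cite{RR}. It says that an $N\times N$ matrix polynomial of degree at most two that is positive semidefinite for all real $t$ equals $F(t)^HF(t)$ for real $t$, where $F(t)=F_0+tF_1$ with $F_0,F_1\in\mathbb{C}^{N\times N}$. The second is the generalized Schur decomposition \cite[Chapter VI]{SS}. If $\det F\not\equiv0$, there are unitary $W$ and $Z$ such that $W^HF(z)Z$ is upper triangular for all $z$, and the eigenvalues of the pencil, finite or infinite, can be placed on the diagonal in any order.

\begin{theorem}\label{thmB}
Let $m>n\geqslant1$ and $\bb\neq\bo$. Consider an augmentation with $N<n(m-n+1)$ unknowns that satisfies \eqref{lip}. For $0<\varepsilon\leqslant1$, put
\[
\sigma_0=\frac{\varepsilon^2}{64nN^2},\qquad\alpha=\frac{s_M(\sigma_0)}{1+\varepsilon}.
\]
Then
\[
s_M(\sigma)\leqslant(1+\varepsilon)\,s_\alpha(\sigma)\qquad\text{for all }0<\sigma\leqslant\sigma_0 .
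\]
\end{theorem}
\begin{proof}
Choose $Q\in\RR^{m\times n}$ with orthonormal columns and $Q^T\bb=\bo$. Put $R=1/(2n)$, $t_j=(2j-1)R$, and
\[
A(t)=Q\,{\rm diag}(t-t_1,\ldots,t-t_n).
\]
For real $t$ with $|t-t_j|<R$, we have $\|A(t)\|\leqslant1$ and $\smin(A(t))=|t-t_j|$. Factor
\[
M(A(t),\bb)^TM(A(t),\bb)=F(t)^HF(t)
\]
as above. For real $t$, the square matrix $F(t)$ has the same singular values as $M(A(t),\bb)$. In particular, $\det F$ is a nonzero polynomial of degree at most $N<nr$. The $n$ disks $|z-t_j|<R$ are disjoint. Hence one of them contains only $k\leqslant r-1$ zeros of $\det F$, counted with multiplicity. Fix this $j$.

We claim that at most $k$ singular values of $F(t_j)$ are smaller than $\alpha$. This is trivial if $k=N$. Otherwise, take a generalized Schur decomposition in which the $k$ eigenvalues in the disk come last. Let $T(z)$ be its leading block of order $N-k$, and let $Z_1$ consist of the first $N-k$ columns of $Z$. Then $\det T$ has no zero in the disk, and
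\begin{equation}\label{block}
\|T(z)\bu\|=\|F(z)Z_1\bu\|\qquad\text{for all }\bu\in\mathbb{C}^{N-k}.
\end{equation}
It follows that $\|T(t)^{-1}\|\leqslant1/s_M(\sigma_0)$ for real $t$ with $\sigma_0\leqslant|t-t_j|<R$. For unit vectors $\bu$ and $\bu'$, the function $s_M(\sigma_0)\,\bu^HT(t_j+z)^{-1}\bu'$ is a quotient of polynomials of degree at most $N$, with denominator $\det T(t_j+z)$. Lemma \ref{rational} therefore gives
\[
\|T(t_j)^{-1}\|\leqslant\frac{1+\varepsilon}{s_M(\sigma_0)}=\frac1\alpha .
\]
By \eqref{block}, $F(t_j)$ is bounded below by $\alpha$ on a subspace of dimension $N-k$. The claim follows from the minimax characterization of singular values.

Now apply Lemma \ref{local} with $A_0=A(t_j)$ and $\bv=\be_j$. For $\sigma\leqslant\sigma_0$, the matrix $A_0+\sigma\bh\be_j^T$ has norm at most one and smallest singular value $\sigma$. Hence
\begin{equation}\label{sphi}
s_M(\sigma)\leqslant\varphi(\alpha,\sigma).
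\end{equation}
By monotonicity we also have $s_M(\sigma)\leqslant s_M(\sigma_0)=(1+\varepsilon)\alpha$. The two inequalities prove the theorem.
\end{proof}

\begin{remark}
Take $\varepsilon=1$. Since $\varphi(\alpha,\sigma)\leqslant\sigma^2/\alpha$, inequality \eqref{sphi} gives
\[
\frac{s_M(\sigma_0)}{\sigma_0}\cdot\frac{s_M(\sigma)}{\sigma}\leqslant\frac{2\sigma}{\sigma_0},\qquad0<\sigma\leqslant\sigma_0=\frac1{64nN^2}.
\]
Thus an augmentation with $N<nr$ loses a factor of at least $\sqrt{\sigma_0/(2\sigma)}$ at one end of the range $[\sigma,\sigma_0]$, even if it was designed for that range.
\end{remark}

\subsection{Square systems and systems with several solutions}

For square augmentations there is a topological obstruction, which persists up to exponential size. We use the following consequence of Adams' theorem on vector fields on spheres \cite{Ad,ALP}. Let $L$ be a linear map from $\RR^r$ to $\RR^{d\times d}$, $d\geqslant1$, such that $L(\bh)$ is nonsingular for all $\bh\neq\bo$. Write $d$ as an odd multiple of $2^{4a+e}$, with $0\leqslant e\leqslant3$. Then $r\leqslant8a+2^e$. In particular,
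\begin{equation}\label{adams}
r\leqslant2\log_2d+2 .
\end{equation}

\begin{theorem}\label{thmS}
Let $m>n\geqslant2$, and consider a square augmentation of order $N<n2^{(m-n-1)/2}$. For almost every singular pair $(A_0,\bb)$ there are a rank-one matrix $E$ and a constant $c>0$ such that, for all sufficiently small $\sigma>0$, the matrix $A=A_0+\sigma E$ satisfies
\[
\smin(A)=\sigma\qquad\text{and}\qquad\smin(M(A,\bb))\leqslant\sigma^2/c .
\]
Moreover, there is a starting vector from which every Kaczmarz sequence obeys \eqref{slow}.
\end{theorem}
\begin{proof}
Take $(A_0,\bb)$ as in Lemma \ref{generic}. Then $d=\dim\Nul(M_0)$ satisfies $1\leqslant d\leqslant N/n<2^{(r-2)/2}$, so \eqref{adams} fails. Let the columns of $Y_1$ and $Y_2$ be bases of $\Nul(M_0^T)$ and $\Nul(M_0)$. The $d\times d$ matrix $Y_1^TM_1(\bh)Y_2$ must be singular for some unit $\bh\in\mathcal U$. That is, there are a unit vector $\by\in\Nul(M_0)$ and a vector $\bw\perp\Nul(M_0)$ with $M_1(\bh)\by=M_0\bw$. Hence
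\[
M(\sigma\bh)(\by-\sigma\bw)=-\sigma^2M_1(\bh)\bw,\qquad\|\by-\sigma\bw\|\geqslant1 .
\]
This proves the first assertion with $E=\bh\bv^T$. For $\by_0=\by_\star+\by-\sigma\bw$ we have $\delta(\by_0)=O(\sigma^2)$, because no row of $M_0$ is zero. Lemma \ref{drift} with $\by'=\by_0$ gives $\|\by_k-\by_0\|\leqslant1/2$ for $k\leqslant c\sigma^{-4}$, if $c$ is small. This implies \eqref{slow}.
\end{proof}

Next we show that the squaring of the condition number is not caused by the uniqueness requirement in Definition \ref{def}.

\begin{theorem}\label{thmW}
Let $m>n\geqslant2$. In Definition \ref{def}, require only that \eqref{sys} be consistent whenever $\rk A=n$, and that every solution satisfy $C\by=A^\dagger\bb$. Suppose that $\min\{P,N\}<n(m-n+1)$. For almost every singular pair $(A_0,\bb)$ there are a rank-one matrix $E$ and a constant $c>0$ such that, for all sufficiently small $\sigma>0$, the matrix $A=A_0+\sigma E$ satisfies
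\[
\smin(A)=\sigma\qquad\text{and}\qquad\|M(A,\bb)^\dagger\|\geqslant c\,\sigma^{-2}.
\]
\end{theorem}
\begin{proof}
Take $(A_0,\bb)$ and $\rho$ as in Lemma \ref{generic}. For fixed nonzero $\bh\in\mathcal U$ and small $t>0$, the matrix $M(t\bh)$ has constant rank, and its pseudoinverse is a rational function of $t$. If this function has a pole of order at least two at $t=0$, we are done, with $E=\bh\bv^T/\|\bh\|$. So suppose that $G_\bh=\lim_{t\downarrow0}tM(t\bh)^\dagger$ exists for every nonzero $\bh\in\mathcal U$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $\Nul(M_0^T)$ and $\Nul(M_0)$. Put $L(\bh)=\Pi_1M_1(\bh)\Pi_2$ and $\bu(\bh)=C(\bh)^T\bv$, and write $\bg_0=\bg(\bo)$, $\bu_0=\bu(\bo)$. At the point $t\bh$, the hypotheses give
\[
MM^\dagger\bg=\bg,\qquad\bu^TM^\dagger M=\bu^T,\qquad\bu^TM^\dagger\bg=\frac{\bh^T\bb}{t\|\bh\|^2}.
\]
Multiplying by $t$ and letting $t\downarrow0$, we find $M_0G_\bh\bg_0=\bo$, $\bu_0^TG_\bh M_0=\bo$, and $\bu_0^TG_\bh\bg_0=\bh^T\bb/\|\bh\|^2$. If instead we multiply the first identity by $\Pi_1$ on the left and the second by $\Pi_2$ on the right, the limits are
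\[
L(\bh)G_\bh\bg_0=\Pi_1\bg_0,\qquad\bu_0^TG_\bh L(\bh)=\bu_0^T\Pi_2 .
\]
Hence the system $L(\bh)\by=\Pi_1\bg_0$ is consistent for every $\bh\neq\bo$, and each of its solutions satisfies
\begin{equation}\label{limit}
\bu_0^T\Pi_2\by=\bu_0^TG_\bh\Pi_1\bg_0=\bu_0^TG_\bh\bg_0=\frac{\bh^T\bb}{\|\bh\|^2}.
\end{equation}

In singular vector bases of $M_0$, the Schur complement of the block of $M(t\bh)$ that is nonsingular at $t=0$ equals $tL(\bh)+O(t^2)$. Therefore
\[
\rk L(\bh)\leqslant\rho-\rk M_0\leqslant\rho/n<r .
\]
Choose $\bh$ such that $L(\bh)$ has maximal rank and $\bh^T\bb\neq0$. Near $\bh$ the rank of $L$ is constant, so $L^\dagger\Pi_1\bg_0$ is a smooth solution. Let $\by$ be its value at $\bh$. Differentiation shows that $L(\bh')\by\in\Ran(L(\bh))$ for all $\bh'\in\mathcal U$. Since $\rk L(\bh)<r$, we have $L(\bh')\by=\bo$ for some $\bh'\neq\bo$. The same $\by$ then solves $L(\bh+\theta\bh')\by=\Pi_1\bg_0$ for all $\theta$. By \eqref{limit}, the quotient $(\bh+\theta\bh')^T\bb/\|\bh+\theta\bh'\|^2$ is a nonzero constant for large $\theta$. This is impossible, as it tends to zero.
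\end{proof}

\section{Two augmentations that do not square the condition number}
\setcounter{equation}{0}

We now show that the size restrictions of Section 3 are necessary. The constructions serve this purpose only and are not proposed as practical solvers.

\subsection{An augmentation with $mn$ unknowns}

For a matrix of full column rank, the Penrose conditions \cite{Pe} reduce to equations that are linear in $A$. Take $X\in\RR^{n\times m}$ as the unknown and $X\bb$ as the output, and impose
\begin{equation}\label{pen}
XA=I_n,\qquad(AX)_{ij}-(AX)_{ji}=0\quad(1\leqslant i<j\leqslant m).
\end{equation}
The matrix $X=A^\dagger$ is a solution. Let $M$ be the coefficient matrix of \eqref{pen}, and put $S=AX-X^TA^T$. Then
\[
\|M\,{\rm vec}(X)\|^2=\|XA\|_F^2+\tfrac12\|S\|_F^2 .
\]
Let $\sigma=\smin(A)$ and $\Pi=AA^\dagger$. We have $\|XA\|_F\geqslant\sigma\|X\Pi\|_F$. Since $S$ is skew-symmetric and $\Pi S(I-\Pi)=AX(I-\Pi)$, we also have
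\[
\tfrac12\|S\|_F^2\geqslant\|AX(I-\Pi)\|_F^2\geqslant\sigma^2\|X(I-\Pi)\|_F^2 .
\]
Together these give $\smin(M)\geqslant\sigma$, so the solution is unique. The first group of equations contributes $n\|A\|_F^2$ to $\|M\|_F^2$. The equation indexed by $i<j$ contributes $\|A^{(i)}\|^2+\|A^{(j)}\|^2$. In view of \eqref{greedy}, we have proved the following result.

\begin{theorem}\label{thmP}
For $m>n\geqslant1$, the system \eqref{pen} is an augmentation with $mn$ unknowns. For every $A$ of rank $n$,
\[
\smin(M)\geqslant\smin(A),\qquad\|M\|_F^2=(m+n-1)\|A\|_F^2 ,
\]
and the maximal residual rule gives
\[
\|X_k-A^\dagger\|_F^2\leqslant\Big(1-\frac{\smin(A)^2}{(m+n-1)\|A\|_F^2}\Big)^k\|X_0-A^\dagger\|_F^2 .
\]
\end{theorem}

\subsection{A square augmentation of order at most $n+6^m$}

The building block is a graded piece of the Koszul complex \cite{Ei}. The computation of its Laplacian below is the standard one for the supersymmetric oscillator; cf.\ \cite{Wi}.

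Let $\Lambda^p$ be the $p$th exterior power of $\RR^m$, with orthonormal basis $\be_I$ indexed by the $p$-element subsets of $\{1,\ldots,m\}$. Let $\mathcal S^l$ be the space of homogeneous polynomials of degree $l$ in $\xi_1,\ldots,\xi_n$. We declare the monomials $\xi^\nu/\sqrt{\nu!}$ orthonormal, so that $\partial_j=\partial/\partial\xi_j$ is adjoint to multiplication by $\xi_j$. Put
\[
\mathcal E=\bigoplus_{p=0}^r\Lambda^p\otimes\mathcal S^{r-p},\qquad
\dim\mathcal E=\sum_{p=0}^r\binom mp\binom{m-p}{n-1}=\binom mr2^r\leqslant3^m .
\]
We identify the last summand with $\Lambda^r$. On $\mathcal E$ define
\[
K=\sum_{j=1}^n(A_{(j)}\wedge\cdot\,)\otimes\partial_j,\qquad D=K+K^T .
\]
Both operators are linear in $A$. Also $K^2=0$, and $K$ vanishes on $\Lambda^r$.

Orthogonal changes of basis in $\RR^m$ and $\RR^n$ induce isometries of $\mathcal E$. To compute $D^2$ we may therefore use singular vector bases, in which $A_{(j)}=\sigma_j\be_j$. Let $E_j=\be_j\wedge\cdot\,$. From $E_jE_l^T+E_l^TE_j=\delta_{jl}I$ and $\partial_j\xi_l-\xi_l\partial_j=\delta_{jl}I$ we obtain
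\[
D^2=KK^T+K^TK=\sum_{j=1}^n\sigma_j^2\big(E_jE_j^T\otimes I+I\otimes\xi_j\partial_j\big).
\]
Thus $\be_I\otimes\xi^\nu$ is an eigenvector of $D^2$ with eigenvalue
\begin{equation}\label{lap}
\sum_{j\in I,\ j\leqslant n}\sigma_j^2+\sum_{j=1}^n\nu_j\sigma_j^2 .
\end{equation}
Since $|I|+|\nu|=r>m-n$, either $\nu\neq0$ or $I$ meets $\{1,\ldots,n\}$. Hence $\|D^{-1}\|\leqslant1/\smin(A)$. Furthermore, $K$ commutes with $D^2$, so $D^{-1}K=K^TKD^{-2}$. This is an orthogonal projector, because $K^TK$ and $KK^T$ are positive semidefinite with product zero and sum $D^2$. In particular,
\begin{equation}\label{proj}
\|D^{-1}K\|\leqslant1 .
\end{equation}

Let $J$ run over the $q=\binom mn$ subsets of $\{1,\ldots,m\}$ with $r-1$ elements. In the original coordinates, define isometries $B_J:\RR^n\to\mathcal E$ by $B_J\bx=\be_J\otimes\sum_jx_j\xi_j$. Then $KB_J\bx=A\bx\wedge\be_J$. Our system has the unknowns $\bx\in\RR^n$ and $\bw_J\in\mathcal E$, and reads
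\begin{equation}\label{kos}
D\bw_J+KB_J\bx=\bb\wedge\be_J\quad\text{for all }J,\qquad\sum_JB_J^T\bw_J=\bo .
\end{equation}
It is square and affine in the data, and its order is $n+q\dim\mathcal E\leqslant n+6^m$.

To eliminate the $\bw_J$, define $H\in\RR^{m\times m}$ by
\[
\bu^TH\bff=\sum_J\big\langle\bu\wedge\be_J,\;D^{-2}(\bff\wedge\be_J)\big\rangle .
\]
On $\Lambda^r$ we have $D^{-1}=K^TD^{-2}$. It follows that
\begin{equation}\label{schur}
\sum_JB_J^TD^{-1}(\bff\wedge\be_J)=\sum_J(KB_J)^TD^{-2}(\bff\wedge\be_J)=A^TH\bff .
\end{equation}
The sum defining $H$ is a trace over $\Lambda^{r-1}$, so it too can be computed in singular vector bases. By \eqref{lap}, $H$ is diagonal in these bases, with entries
\[
H_{ii}=\sum_{|I|=r,\ I\ni i}\Big(\sum_{j\in I,\ j\leqslant n}\sigma_j^2\Big)^{-1}.
\]
For $i\leqslant n$, the term $I=\{i,n+1,\ldots,m\}$ shows that $H_{ii}\geqslant\sigma_i^{-2}$. Therefore $A^THA\succeq I$, and $A^TH$ vanishes on $\Ran(A)^\perp$. By \eqref{schur}, the system \eqref{kos} reduces to $A^TH(\bb-A\bx)=\bo$, whose only solution is $\bx=A^\dagger\bb$.

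Finally, replace the right-hand sides in \eqref{kos} by arbitrary $\bff_J\in\mathcal E$ and $\bff_0\in\RR^n$ of total Euclidean norm one. The solution is given by
\[
A^THA\,\bx=\sum_JB_J^TD^{-1}\bff_J-\bff_0,\qquad\bw_J=D^{-1}\bff_J-D^{-1}KB_J\bx .
\]
Put $\tau=\min\{1,\smin(A)\}$. Then $\|\bx\|\leqslant2\sqrt q/\tau$, and \eqref{proj} gives
\[
\Big(\sum_J\|\bw_J\|^2\Big)^{1/2}\leqslant\frac1\tau+\sqrt q\,\|\bx\|\leqslant\frac{3q}\tau .
\]
This establishes the following theorem.

\begin{theorem}\label{thmK}
For $m>n\geqslant1$, the system \eqref{kos} is a square augmentation of order at most $n+6^m$. For every $A$ of rank $n$, its matrix satisfies
\[
\smin(M)\geqslant\frac{\min\{1,\smin(A)\}}{5\binom mn}.
\]
\end{theorem}

By \eqref{greedy}, for $\|A\|\leqslant1$ the maximal residual rule halves the error on \eqref{kos} in $O(\sigma^{-2})$ steps, with a constant that depends on $m$ and $n$.

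\section{An Explicit Example}
\setcounter{equation}{0}

For the system \eqref{aug} with $\alpha=1$, the lower bound holds in all dimensions $m>n\geqslant2$, with explicit constants, and for the error in $\bx$ alone. The figures in this section come from the formulas, not from experiments.

Let $0<\sigma\leqslant1$ and $\omega\geqslant m$. Define $\beta>1$ by $(n-1)\beta^2+\sigma^2=\omega$. Let $\bv=(1,\ldots,1)^T/\sqrt n$, and let $Q\in\RR^{m\times n}$ have orthonormal columns and no zero row. Put
\[
A=Q\big(\beta(I-\bv\bv^T)+\sigma\bv\bv^T\big),\qquad\bb=A\bv+\bz_\star,\qquad\bo\neq\bz_\star\in\Ran(A)^\perp .
\]
Then \eqref{1.1} is inconsistent, $\bx_\star=\bv$, $\smin(A)=\sigma$ and $\|A\|_F^2=\omega$. All columns of $A$ have squared norm $\omega/n$, and $A^T\bb=\sigma^2\bv$.

Start from $\bz_0=\bb$ and $\bx_0=\bo$, as in \cite{LW}. This vector $\by_0$ satisfies the first $m$ equations of \eqref{aug} exactly, and $\delta(\by_0)=\sigma^2/\sqrt\omega$. Lemma \ref{drift} with $\by'=\by_0$ shows that every Kaczmarz sequence satisfies
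\[
\|\bx_k-\bx_\star\|\geqslant1-\sigma^2\sqrt{k/\omega}.
\]
Thus every selection rule needs at least $\|A\|_F^2/(4\sigma^4)$ steps to reach the error $1/2$.

In the other direction, $\eta\geqslant\sigma^4/3$, $2\omega+m\leqslant3\omega$, and the initial squared error is $1+\sigma^2\leqslant2$. By Theorem \ref{known}, GRAK has $\mathbb{E}\|\bx_k-\bx_\star\|^2\leqslant1/4$ as soon as $k\geqslant19\|A\|_F^2/\sigma^4$. On this family, therefore, no greedy or sampled selection rule improves on the step count guaranteed by Bai and Wu by more than an absolute constant.

For instance, let $m=\omega=5000$, $n=1000$ and $\sigma=10^{-2}$. Every Kaczmarz sequence for the augmented system needs at least $1.25\times10^{11}$ steps. By Theorem \ref{known}, REK reaches the mean square error $1/4$ within $1.3\times10^9$ steps.

\section{Concluding Remarks}

The quantity $\eta$ in the analysis of augmented Kaczmarz methods reflects a limitation of all small affine reformulations. For $n\geqslant2$ and fewer than $n(m-n+1)$ unknowns, no fixed augmentation and no selection rule avoid $\Omega(\sigma^{-4})$ projections in the worst case, and the scaled augmented system is optimal in the sense of Theorem \ref{thmB}. A method that stores far fewer than $n(m-n+1)$ unknowns must leave this framework to do better. It can adapt the system to $\sigma$, as in \cite{Bj,LWS}, or use steps other than projections onto one consistent system, as REK does.

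Two gaps remain. The least number of unknowns that avoids squaring the condition number lies between $n(m-n+1)$ and $mn$. The ratio of these bounds tends to one as $m/n\to\infty$, but they are far apart for nearly square $A$. For square augmentations with $m\geqslant2n$, we have shown that the least order is exponential in $m$, but we have not determined the base.

\begin{thebibliography}{99}
\bibitem{Ad} {\sc J.F. Adams}, {\em Vector fields on spheres}, Annals of Mathematics, 75 (1962), pp. 603--632.
\bibitem{ALP} {\sc J.F. Adams, P.D. Lax, and R.S. Phillips}, {\em On matrices whose real linear combinations are nonsingular}, Proceedings of the American Mathematical Society, 16 (1965), pp. 318--322.
\bibitem{ADR} {\sc M. Arioli, I.S. Duff, and P.P.M. de Rijk}, {\em On the augmented system approach to sparse least-squares problems}, Numerische Mathematik, 55 (1989), pp. 667--684.
\bibitem{BWM} {\sc Z.-Z. Bai, L. Wang, and G.V. Muratova}, {\em On relaxed greedy randomized augmented Kaczmarz methods for solving large sparse inconsistent linear systems}, East Asian Journal on Applied Mathematics, 12 (2022), pp. 323--332.
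\bibitem{BW} {\sc Z.-Z. Bai and W.-T. Wu}, {\em On greedy randomized augmented Kaczmarz method for solving large sparse inconsistent linear systems}, SIAM Journal on Scientific Computing, 43 (2021), pp. A3892--A3911.
\bibitem{Bj} {\sc \AA. Bj\"orck}, {\em Iterative refinement of linear least squares solutions I}, BIT, 7 (1967), pp. 257--278.
\bibitem{BE} {\sc P. Borwein and T. Erd\'elyi}, {\em Polynomials and Polynomial Inequalities}, Springer, New York, 1995.
\bibitem{Du} {\sc K. Du}, {\em Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms}, Numerical Linear Algebra with Applications, 26 (2019), e2233.
\bibitem{Ei} {\sc D. Eisenbud}, {\em Commutative Algebra with a View Toward Algebraic Geometry}, Springer, New York, 1995.
\bibitem{GR} {\sc R.M. Gower and P. Richt\'arik}, {\em Linearly convergent randomized iterative methods for computing the pseudoinverse}, arXiv:1612.06255, 2016.
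\bibitem{Kac} {\sc S. Kaczmarz}, {\em Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bulletin International de l'Acad\'emie Polonaise des Sciences et des Lettres A, 35 (1937), pp. 355--357.
\bibitem{LW} {\sc S. Li and G. Wu}, {\em A semi-randomized and augmented Kaczmarz method with simple random sampling for large-scale inconsistent linear systems}, arXiv:2310.14175, 2023.
\bibitem{LWS} {\sc J. Liu, S.J. Wright, and S. Sridhar}, {\em An asynchronous parallel randomized Kaczmarz algorithm}, arXiv:1401.4780, 2014.
\bibitem{MR} {\sc T. Mignon and N. Ressayre}, {\em A quadratic bound for the determinant and permanent problem}, International Mathematics Research Notices, 2004, no. 79, pp. 4241--4253.
\bibitem{Ne} {\sc D. Needell}, {\em Randomized Kaczmarz solver for noisy linear systems}, BIT Numerical Mathematics, 50 (2010), pp. 395--403.
\bibitem{Pe} {\sc R. Penrose}, {\em A generalized inverse for matrices}, Proceedings of the Cambridge Philosophical Society, 51 (1955), pp. 406--413.
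\bibitem{RR} {\sc M. Rosenblum and J. Rovnyak}, {\em The factorization problem for nonnegative operator valued functions}, Bulletin of the American Mathematical Society, 77 (1971), pp. 287--318.
\bibitem{Sh} {\sc O. Shamir}, {\em A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874, 2026.
\bibitem{SS} {\sc G.W. Stewart and J.-G. Sun}, {\em Matrix Perturbation Theory}, Academic Press, Boston, 1990.
\bibitem{SV} {\sc T. Strohmer and R. Vershynin}, {\em A randomized Kaczmarz algorithm with exponential convergence}, Journal of Fourier Analysis and Applications, 15 (2009), pp. 262--278.
\bibitem{Wi} {\sc E. Witten}, {\em Supersymmetry and Morse theory}, Journal of Differential Geometry, 17 (1982), pp. 661--692.
\bibitem{YD} {\sc R. Yu and J. Diakonikolas}, {\em Tight convergence bounds for the classical Kaczmarz method}, arXiv:2609.32034, 2026.
\bibitem{ZF} {\sc A. Zouzias and N.M. Freris}, {\em Randomized extended Kaczmarz for solving least squares}, SIAM Journal on Matrix Analysis and Applications, 34 (2013), pp. 773--793.
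\end{thebibliography}

\end{document}
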